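# A Short Convergence Proof for Tree Adaptation in Multicast with Network Coding

Claude

*Autonomous unpublished manuscript*

*Abstract*—Chen, Ho, Low, Chiang and Doyle proposed a rate control algorithm for coded multicast in which sources slowly shift traffic toward cheaper multicast trees. We give a short proof of their theorem that this adaptation, run in continuous time with congestion prices at equilibrium, converges to the global optimum. One inequality, obtained by a single substitution into the Lagrangian, shows both that utility increases and that it can level off only at the optimum. Prices may be non-unique and may jump. We use two assumptions that the original leaves implicit: marginal utilities are unbounded near zero rate, and the speed of price descent is bounded below by a lower semicontinuous function that is positive away from Wardrop equilibrium. Examples show that the theorem is false if either is simply deleted.

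*Index Terms*—Rate control, Network coding, Multicast, Tree adaptation, Lagrange duality.

## I. INTRODUCTION

With network coding [3], the multicast trees of a session can share the capacity of a link. Chen et al. [1] built a two-timescale rate control algorithm on this observation. A fast loop finds optimal rates and congestion prices for a fixed split of traffic among trees, and a slow loop moves traffic toward cheaper trees. Their central result, [1, Theorem 4], states that the continuous-time slow loop solves the global utility maximization problem, with the fast loop treated as instantaneous.

The difficulty is that the utility $U(\alpha)$ attained at a split $\alpha$ need be neither concave nor differentiable. The proof in [1] has three parts. It first differentiates $U$ by a nonsmooth envelope argument, in which the optimal price varies with the split. It then passes from monotonicity of $U$ to an equilibrium. Finally it shows that the equilibrium is optimal, using stationarity conditions for the tree rates, a second Lagrangian and complementary slackness.

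In this paper we replace the first and third parts by one inequality comparing the utilities of two splits. Comparing the present split with the split a moment earlier shows that utility rises. Comparing it with an optimal split bounds the utility still to be gained. Convergence then follows because a bounded function cannot grow linearly.

We treat the same family of adaptation laws as [1], and we state two conditions that it uses tacitly. Marginal utilities must be unbounded near zero, which makes its rate formula meaningful at large prices. Its strict descent requirement must also hold in a lower semicontinuous form, as it does for every continuous law and for its own tree adaptation rule. Section V gives a counterexample for each condition.

## II. RELATED WORK

The model, the algorithm, the theorem and the choice of $U$ as a Lyapunov function are due to [1]. A journal version appeared as [2]; our comparison of proofs is with [1]. The utility framework comes from [4], [5]. The adaptation rule descends from Gallager's routing algorithm [6], which was combined with congestion control in [7], [8]. The other algorithmic convergence results of [1] apply the standard subgradient theorem, and we neither use nor reprove them.

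Our tools are also classical. Evaluating a Lagrangian at the multiplier of one problem and the solution of another is a standard device in sensitivity analysis; see, e.g., the treatment of saddle points in [9]. Our optimality measure is a gap function of Frank–Wolfe type [10]. The descent condition is known as positive correlation in population games [11], and the closing compactness step is the usual Lyapunov argument. What we add is the observation that the two-split comparison, used globally as well as locally, carries the whole proof.

## III. MODELS AND PROBLEM FORMULATIONS

### A. Network and Coding Model

The network has finitely many links $l$, with capacities $c_l>0$, and a finite set $M$ of sessions. Session $m$ has a finite nonempty family of trees $T_r^m$, $r\in R_m$, each regarded as a nonempty set of links. Its utility $U_m$ is increasing, strictly concave and continuously differentiable on $(0,\infty)$. We define $U_m(0)\in[-\infty,\infty)$ as the limit at zero.

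Let $z_r^m$ be the rate on tree $T_r^m$, and let $y_l^m$ be the capacity given to session $m$ on link $l$. The vector $y$ ranges over
$$Y=\Big\{y\ge0:\ \sum_m y_l^m\le c_l\ \text{ for all } l\Big\}.$$
Under intra-session coding, $y_l^m$ has to cover only the largest rate among the session's trees through $l$. The system problem is therefore
$$\mathbf{P1}:\quad \max_{z\ge0,\ y\in Y}\ \sum_m U_m\Big(\sum_r z_r^m\Big)\quad\text{subject to}\quad z_r^m\le y_l^m\ \ (l\in T_r^m).$$
The feasible set is compact and the objective is upper semicontinuous, so a finite maximum $U^*$ is attained. The optimal session rates $\sum_r z_r^m$ are unique by strict concavity, although the tree rates need not be. We fix an upper bound $b>0$ on all feasible session rates.

### B. Multicast with a Fixed Traffic Split

A *split* $\alpha$ assigns to each session a probability vector $\alpha^m$ on $R_m$. Let $A$ be the compact set of splits. Fixing $\alpha$ gives
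$$\mathbf{P1a}:\quad \max_{x\ge0,\ y\in Y}\ \sum_m U_m(x^m)\quad\text{subject to}\quad x^m\alpha_r^m\le y_l^m\ \ (l\in T_r^m).$$
Write $U(\alpha)$ for its value and $x(\alpha)$ for its unique optimal rate vector. Every feasible $z$ has the form $z_r^m=x^m\alpha_r^m$, so $U^*=\max_{\alpha\in A}U(\alpha)$.

With $\varepsilon=\min_l c_l/(2|M|)$, the point
$$x^m=\varepsilon,\qquad y_l^m=2\varepsilon \tag{1}$$
has $y\in Y$ and satisfies every displayed constraint of **P1a** with slack at least $\varepsilon$, whatever the split.

## IV. DISTRIBUTED ALGORITHM AND ITS CONVERGENCE

### A. Two-Timescale Algorithm

Attach a price $p_{l,r}^m\ge0$ to each link $l\in T_r^m$. The price of the tree is $q_r^m=\sum_{l\in T_r^m}p_{l,r}^m$, and the Lagrangian of **P1a** is
$$L(\alpha,p,x,y)=\sum_m U_m(x^m)+\sum_{m,r}\sum_{l\in T_r^m}p_{l,r}^m\,(y_l^m-x^m\alpha_r^m).$$

*Rate control:* The fast loop supplies a dual optimal price for **P1a**, that is, a vector $p\ge0$ with
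$$L(\alpha,p,x,y)\le U(\alpha)\qquad\text{for all } x\ge0,\ y\in Y. \tag{2}$$
Let $P(\alpha)$ be the set of these prices. It is nonempty by (1) and Slater's theorem [12, Ch. 5]. That theorem says that if a concave maximization over a convex set has finite value, and its finitely many affine inequality constraints hold strictly at some point of the set, then some nonnegative multiplier makes the supremum of the Lagrangian equal to that value.

An optimal solution of **P1a** gives $L\ge U(\alpha)$, so it maximizes $L$ by (2). Hence, for $p\in P(\alpha)$,
$$x^m(\alpha)\ \text{ maximizes }\ U_m(x)-x\,(q^m\cdot\alpha^m)\ \text{ over } x\ge0. \tag{3}$$
For a positive rate this is the formula $x^m=(U_m')^{-1}(q^m\cdot\alpha^m)$ of [1, eq. (6)].

*Tree adaptation:* A *trajectory* is a locally absolutely continuous curve $\alpha:[0,\infty)\to A$, together with any choice of prices $p(t)\in P(\alpha(t))$, such that for almost every $t$
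$$d_m(t):=-\,q^m(t)\cdot\dot\alpha^m(t)\ \ge\ 0\qquad\text{for all } m. \tag{4}$$
These are conditions (17)–(18) of [1]. We require no regularity of $p(\cdot)$.

Put $\Delta_r^m=q_r^m-\min_{r'}q_{r'}^m$ and define the gap
$$G(\alpha,p)=\sum_{m,r}\alpha_r^m\Delta_r^m\ \ge\ 0 .$$
It vanishes exactly at a *Wardrop equilibrium*, where every tree in use is a cheapest tree of its session.

The two assumptions are as follows.

**(A1)** For each $m$, $U_m'(x)\to\infty$ as $x\downarrow0$.

**(A2)** For almost every $t$, $\sum_m d_m(t)\ge W(\alpha(t),p(t))$, where $W$ is a lower semicontinuous function on $A\times\{p\ge0\}$ that is positive wherever $G>0$.

Assumption (A1) says exactly that $(U_m')^{-1}$ is defined at all large prices. Assumption (A2) formalizes the requirement in [1] that descent stop only at a Wardrop equilibrium. For any continuous law $\dot\alpha=F(\alpha,p)$ meeting that requirement, it holds with $W=-\sum_m q^m\cdot F^m$.

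It also holds for the continuous-time form of the discontinuous rule [1, eqs. (9)–(10)]. In that rule each session selects a cheapest tree $r^m$, breaking ties arbitrarily, and for a constant $\kappa>0$ sets
$$\dot\alpha_r^m=-\min\{\alpha_r^m,\kappa\Delta_r^m\}\ \ (r\ne r^m),\qquad \dot\alpha_{r^m}^m=-\sum_{r\ne r^m}\dot\alpha_r^m. \tag{5}$$
Here $\sum_m d_m$ equals
$$W=\sum_{m,r}\Delta_r^m\min\{\alpha_r^m,\kappa\Delta_r^m\}, \tag{6}$$
which is continuous and is positive wherever $G>0$.

### B. Convergence Analysis

*Lemma 1:* For all $\alpha,\beta\in A$ and $p\in P(\alpha)$,
$$U(\alpha)-U(\beta)\ \ge\ \sum_m x^m(\beta)\;q^m\cdot(\beta^m-\alpha^m). \tag{7}$$

*Proof:* Substitute into (2) an optimal solution $(x(\beta),y)$ of **P1a** for the split $\beta$, and use $y_l^m\ge x^m(\beta)\beta_r^m$ for $l\in T_r^m$. ∎

*Theorem 2:* Along every trajectory, $U(\alpha(t))$ is nondecreasing. Every Wardrop equilibrium $(\alpha,p)$ with $p\in P(\alpha)$ has $U(\alpha)=U^*$. If (A1) and (A2) hold, then from any initial split
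$$U(\alpha(t))\to U^*,$$
the tree rates $z_r^m(t)=x^m(\alpha(t))\,\alpha_r^m(t)$ approach the set of optimal tree rates of **P1**, and the session rates converge to their unique optimal values.

*Proof:* We first record the bounds we need. Substituting (1) into (2) gives, for every $\alpha$ and $p\in P(\alpha)$,
$$\sum_{m,r}q_r^m\ \le\ B:=\frac{U^*-\sum_mU_m(\varepsilon)}{\varepsilon}.$$
Applying (7) in both orders now yields $|U(\alpha)-U(\beta)|\le bB\|\alpha-\beta\|_1$. Thus $u(t)=U(\alpha(t))$ is locally absolutely continuous. If (A1) holds, choose $a>0$ with $U_m'(a)>B$ for all $m$; otherwise put $a=0$. By (3), $a\le x^m(\alpha)\le b$ for all $\alpha$ and $m$.

*Comparison with the recent past.* Let $t>0$ be a time at which $u$ and $\alpha$ are differentiable and (4) holds. Apply (7) at $(\alpha(t),p(t))$ with $\beta=\alpha(t-h)$, and divide by $h>0$. Since the rates are bounded,
$$\frac{u(t)-u(t-h)}{h}\ \ge\ \sum_m x^m(\alpha(t-h))\,d_m(t)+o(1)\qquad(h\downarrow0).$$
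Each $d_m(t)$ is nonnegative and each rate is at least $a$. Hence, for almost every $t$,
$$\dot u(t)\ \ge\ a\sum_m d_m(t)\ \ge\ 0, \tag{8}$$
and $u$ is nondecreasing.

*Comparison with an optimum.* Apply (7) with $\beta$ a maximizer of $U$. Since $q^m\cdot\beta^m\ge\min_r q_r^m$, we obtain, for all $\alpha$ and $p\in P(\alpha)$,
$$U^*-U(\alpha)\ \le\ \sum_m x^m(\beta)\Big(q^m\cdot\alpha^m-\min_r q_r^m\Big)\ \le\ b\,G(\alpha,p). \tag{9}$$
In particular, Wardrop equilibria are optimal.

*Convergence.* Assume (A1) and (A2), and suppose that $\lim u(t)=U^*-\eta$ with $\eta>0$. By monotonicity and (9), $(\alpha(t),p(t))$ stays in the compact set
$$\{(\alpha,p):\ \alpha\in A,\ p\ge0,\ \|p\|_1\le B,\ G(\alpha,p)\ge\eta/b\}.$$
On this set $W$ attains a minimum $w>0$. Then (8) gives $u(t)\ge u(0)+awt$ for all $t$, contradicting $u\le U^*$. Therefore $u(t)\to U^*$.

Finally, $z(t)$ is feasible for **P1** with objective value $u(t)$. By compactness and upper semicontinuity, all its limit points are optimal, which gives the remaining assertions. ∎

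For the specific rule (5), the same two inequalities give a rate of convergence.

*Corollary 3:* Under (A1), every trajectory of (5) satisfies
$$U^*-U(\alpha(t))\le \frac{b^2|M|}{a\mu\,t}\qquad(t>0),\qquad \mu=\min\{\kappa,1/B\},$$
with $a$ and $B$ as in the proof of Theorem 2.

*Proof:* Since $\Delta_r^m\le B$ and $\alpha_r^m\le1$, we have $\min\{\alpha_r^m,\kappa\Delta_r^m\}\ge\mu\,\alpha_r^m\Delta_r^m$. By (6) and the Cauchy–Schwarz inequality,
$$W\ge\mu\sum_{m,r}\alpha_r^m(\Delta_r^m)^2\ge\mu G^2/|M|.$$
Let $e=U^*-u$. While $e>0$, (8) and (9) give $\frac{d}{dt}(1/e)\ge a\mu/(b^2|M|)$ almost everywhere. Integrating proves the bound. ∎

## V. EXAMPLES

In both examples we list only the bottleneck links, each of unit capacity. Any further links needed to complete the graph have ample capacity and price zero.

### A. Adaptation without (A2)

Take one session with utility $\log x$ and two trees, each using its own link. For $\alpha=(s,1-s)$ with $s>1/2$, we have $U(\alpha)=-\log s$, and the tree prices $q=(1,0)$ satisfy (2).

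The curve $s(t)=(3+e^{-t})/4$ satisfies (4) strictly at all times, and (A1) holds. Yet its utility tends to $\log(4/3)$, while $U^*=\log2$. So the sign conditions of [1], even when strict, do not by themselves imply the theorem.

### B. Adaptation without (A1)

Take three links and three sessions:

- Session 1 has utility $6\log x$ and the single tree $\{1,2\}$.
- Session 2 has utility $\log x$ and the single tree $\{3\}$.
- Session 3 has utility $2\log(1+x)$ and the trees $\{1\},\{2\},\{3\}$.

Let $\alpha^3=(s,1-s,0)$ with $1/3\le s\le2/3$. Charge session 1 the price $6$ on link 1 and $0$ on link 2, charge session 2 the price $1$, and let $q^3=(2/s,0,1)$. Since $2/s\le6$, the price terms in $y$ total at most $7$, so
$$L\le(6\log x^1-6x^1)+(\log x^2-x^2)+\big(2\log(1+x^3)-2x^3\big)+7\le0,$$
where superscripts index sessions. The feasible rates $(1,1,0)$ have utility $0$. Hence $U(\alpha)=0$, and these prices belong to $P(\alpha)$. By symmetry between links 1 and 2, $P(\alpha)$ also contains a price with $q^3=(0,2/(1-s),1)$.

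Run (5) with $\kappa=1$, starting from $s=2/3$. Use the first price until $s=1/3$, then the second until $s=2/3$, and repeat. The two phases obey $\dot s=-s$ and $\dot s=1-s$, and each lasts $\log 2$. The third tree is never used. This trajectory satisfies (A2) and has utility $0$ forever. However, giving session 3 a small rate $\delta>0$ on link 3 achieves $\log(1-\delta)+2\log(1+\delta)>0$.

## VI. SOME FURTHER REMARKS

Assumption (A1) enters only through the lower bound $a$ in (8). Theorem 2 therefore also holds for utilities with finite slope at zero, along any trajectory that satisfies (A2) and whose session rates stay bounded away from zero.

The derivative in (8) is taken along the trajectory, with the price held fixed at $p(t)$. This is why we never need to know how the optimal prices or rates depend on the split.

As in [1, Theorem 4], the result concerns trajectories of the continuous-time model with an instantaneous fast loop. It makes no claim about the existence of trajectories for a given law, or about the discrete-time iteration. The separation of timescales matters: in a related unicast model, gradient adaptation of splits can oscillate when coupled with dual price dynamics [8].

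## VII. CONCLUSIONS

We have derived the tree adaptation theorem of [1], under its two implicit assumptions (A1) and (A2), from a single comparison between the utilities of two traffic splits. The argument needs no envelope theorem and no optimality conditions for the system problem, and it allows any selection of equilibrium prices. Under (A1), it also shows that the continuous-time form of the rule proposed in [1] has utility error $O(1/t)$.

## REFERENCES

[1] L. Chen, T. Ho, S. H. Low, M. Chiang and J. C. Doyle, Optimization based rate control for multicast with network coding, *Proc. IEEE Infocom*, 2007.

[2] L. Chen, T. Ho, M. Chiang, S. H. Low and J. C. Doyle, Congestion control for multicast flows with network coding, *IEEE Trans. on Information Theory*, 58(9), 2012.

[3] R. Ahlswede, N. Cai, S.-Y. R. Li and R. W. Yeung, Network information flow, *IEEE Trans. on Information Theory*, 46:1204-1216, 2000.

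[4] F. P. Kelly, A. K. Maulloo and D. K. H. Tan, Rate control for communication networks: Shadow prices, proportional fairness and stability, *Journal of the Operational Research Society*, 49(3):237-252, 1998.

[5] S. H. Low and D. E. Lapsley, Optimization flow control, I: Basic algorithm and convergence, *IEEE/ACM Trans. on Networking*, 7(6):861-874, 1999.

[6] R. Gallager, A minimum delay routing algorithm using distributed computation, *IEEE Trans. on Communications*, 25(1):73-85, 1977.

[7] F. Paganini, Congestion control with adaptive multipath routing based on optimization, *Proc. CISS*, 2006.

[8] F. Paganini and E. Mallada, A unified approach to congestion control and node-based multipath routing, *IEEE/ACM Trans. on Networking*, 17(5):1413-1426, 2009.

[9] P. Milgrom and I. Segal, Envelope theorems for arbitrary choice sets, *Econometrica*, 70(2):583-601, 2002.

[10] M. Frank and P. Wolfe, An algorithm for quadratic programming, *Naval Research Logistics Quarterly*, 3:95-110, 1956.

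[11] W. H. Sandholm, Potential games with continuous player sets, *Journal of Economic Theory*, 97(1):81-108, 2001.

[12] D. Bertsekas, *Nonlinear Programming*, 2nd ed., Athena Scientific, 1999.
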